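\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\bra{\langle}
\def\ket{\rangle}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\bA{\mathbf{A}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bL{\mathbf{L}}
\def\bU{\mathbf{U}}
\def\bj{\mathbf{j}}
\def\sj{\mathsf{j}}

\title{\bf A short derivation of the transverse Hamiltonian of an open
quantum stochastic system from the momentum of the perturbation parameter}
\author{Claude}
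\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is Vladimirov's transverse Hamiltonian, which
describes the first-order change in a Hudson--Parthasarathy unitary evolution
when its Hamiltonian and coupling operators are varied. We observe that it is
the Heisenberg evolution of $i\partial_\eps$, where $\eps$ is the perturbation
parameter. Its stochastic differential equation is therefore obtained by
inserting two commutators into the ordinary quantum Langevin equation. The
coefficients may be unbounded. We assume a common invariant domain, unitary
solutions with integrable coefficients and, at first, the termwise
differentiability used in the original formal derivation. Replacing
$\partial_\eps$ with a difference quotient then removes the last assumption.
Self-adjointness is understood, as in the original argument, as symmetry on a
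dense domain, and an example shows that more cannot be asserted in general.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A quantum system coupled to memoryless boson fields evolves according to a
quantum stochastic differential equation (QSDE) \cite{HP,P}, whose coefficients
are built from a Hamiltonian $H$ and a vector $L$ of coupling operators. Both
the design of such systems and the estimation of their parameters require the
derivative $V$ of the unitary solution $U$ along a perturbation of $H$ and $L$.

Vladimirov \cite[Theorem 1]{V1} found that $V=-iUQ$, where $Q$, the
\emph{transverse Hamiltonian}, is an explicit quantum stochastic integral along
the unperturbed evolution. He applied this result to coherent quantum filtering
\cite{V1,V2} and later gave a journal account of the method \cite{V3}. For
finite-dimensional systems, the same integral underlies the study of quantum
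Fisher information by Gu\c{t}\u{a} and Kiukas \cite{GK}.

The proof in \cite{V1} expands a variational QSDE for $V$ and evaluates the
three Ito products $U^\dagger\rd V$, $(\rd U^\dagger)V$ and
$\rd U^\dagger\rd V$. These contain seven terms involving the unknown $Q$, all
of which cancel in the sum. The calculation is presented there as formal:
domains are left unspecified, and differentiability in the parameter is taken
for granted.

We show that no separate calculation of this kind is needed. If the parameter
$\eps$ is counted among the system variables, then $Q$ is the evolved operator
$p=i\partial_\eps$, and so it obeys the same Langevin equation as any system
operator. The coefficients of that equation involve $p$ only through its
commutators with the Hamiltonian and the coupling operators. Up to a factor
$i$, these commutators are the perturbations themselves, so that terms
containing $Q$ do not appear. The Langevin equation is proved below in a few
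lines, and the only external input is the pair of fundamental formulas of
quantum stochastic calculus. We state the implicit hypotheses of \cite{V1} as a
condition (A) on domains and integrability and a condition (B) on
differentiability. A supplementary argument shows that (B) can be dropped.

The closest precursor of this approach is due to M{\o}lmer \cite{M}, who lets
an auxiliary qubit select one of two models and reads the overlap of the two
resulting states from an ordinary master equation. The generator of such
overlaps is also used in \cite{CBG}, and the comparison of two quantum
stochastic evolutions by a unitary cocycle goes back to Evans and Hudson
\cite{EH}; see also \cite[Section 5]{L}. Our finite-difference identity
(\ref{Qh}) is a version of these relations and is not claimed as new. For
isolated systems, the formula for $Q$ is the Duhamel--Wilcox formula \cite{W},
and viewing a parameter derivative of the Hamiltonian as a force is familiar
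from the Hellmann--Feynman theorem. What we add is the use of the conjugate
momentum to obtain the QSDE for $Q$ directly, together with a proof that $V$
exists under (A).

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:QSDE} describes the
systems and their Langevin equation. Section~\ref{sec:TH} gives the short proof
of the transverse Hamiltonian theorem, which does not depend on the later
sections. Section~\ref{sec:diff} removes (B). Section~\ref{sec:sys} deduces the
perturbation formula for system operators, and Section~\ref{sec:conc} sums up.

\section{NOTATION}\label{sec:not}

Inner products $\bra\cdot,\cdot\ket$ are linear in the second argument, and
$\cI$ is the identity operator. Vectors of operators are columns, and
$(\cdot)^\rT$ turns them into rows without affecting the entries. The
commutator $[\zeta,\xi]:=\zeta\xi-\xi\zeta$ acts on such vectors entrywise. For
an unbounded operator $\zeta$, we write $\zeta^\dagger$ for its adjoint
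restricted to the common domain in use. Also,
$\Re\,\zeta:=\frac12(\zeta+\zeta^\dagger)$ and
$\Im\,\zeta:=\frac1{2i}(\zeta-\zeta^\dagger)$. An operator on one factor of a
tensor product is identified with its extension to the product. Time arguments
are omitted under integral signs.

\section{QUANTUM STOCHASTIC SYSTEMS WITH A PARAMETER}\label{sec:QSDE}

Let $\cH$ be the separable initial space of the system, and let $\cF$ be the
boson Fock space over $L^2(\mR_+,\mC^{m/2})$, with $m$ even. In terms of the
annihilation processes $a_1,\ldots,a_{m/2}$, the quantum Wiener process $W$
consists of the operators $a_k+a_k^\dagger$ followed by the operators
$i(a_k^\dagger-a_k)$. Its Ito matrix is Hermitian:
\[
  \rd W\rd W^\rT=\Omega\rd t,
  \qquad
  \Omega=(\omega_{jk}):=
  \begin{bmatrix}1&i\\-i&1\end{bmatrix}\ox I_{m/2}.
\]
A \emph{test vector} is a product $u\ox e(f)$, where $u$ belongs to a fixed
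dense subspace of $\cH$, and $e(f)$ is the exponential vector of a bounded
function $f$ with compact support. The test vectors span a dense subspace $\cE$
of $\cH\ox\cF$. An \emph{integrand} is an adapted process $F$ on $\cE$ such
that $F(\cdot)\psi$ is locally square integrable for every $\psi\in\cE$.

We recall the two fundamental formulas of the calculus
\cite[Section 25]{P}. For test vectors $\psi=u\ox e(f)$ and
$\varphi=v\ox e(g)$, let $w(t)\in\mC^m$ be the column with blocks
$\overline{f}+g$ and $i(\overline{f}-g)$. If $F$ and the entries of $G$ are
integrands, then the QSDE $\rd X=F\rd t+G^\rT\rd W$ holds on $\cE$ if and only
if, for all test vectors,
\begin{equation}\label{first}
  \bra\psi,(X(t)-X(0))\varphi\ket
  =\int_0^t\bra\psi,(F+w^\rT G)\varphi\ket\rd s.
\end{equation}
For two adapted processes $X_1$, $X_2$ of this form, the quantum Ito rule
states that $\bra X_1\psi,X_2\varphi\ket$ is absolutely continuous in time,
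with derivative
\begin{equation}\label{Ito}
  \bra(F_1+\overline{w}^\rT G_1)\psi,X_2\varphi\ket
  +\bra X_1\psi,(F_2+w^\rT G_2)\varphi\ket
  +\sum_{j,k=1}^m\omega_{jk}\bra G_{1j}\psi,G_{2k}\varphi\ket.
\end{equation}

Now let $H_0$, $K_0$ and the entries of the $m$-vectors $L_0$, $M_0$ be
self-adjoint operators on $\cH$. We call them the \emph{coefficients}. For real
$\eps$ near zero, put
\begin{equation}\label{HL}
  \bH:=H_0+\eps K_0,
  \qquad
  \bL:=L_0+\eps M_0,
  \qquad
  \bA:=-i\bH-\tfrac12\bL^\rT\Omega\bL.
\end{equation}
The perturbed evolution $\bU=\bU_\eps(t)$ is governed by
\begin{equation}\label{dU}
  \rd\bU=\bA\bU\rd t-i\bL^\rT\bU\rd W,
  \qquad
  \bU_\eps(0)=\cI.
\end{equation}
The unperturbed evolution is $U(t):=\bU_0(t)$. Its flow
$\sj_t(\zeta):=U(t)^\dagger\zeta U(t)$ gives rise to the processes
$K(t):=\sj_t(K_0)$, $L(t):=\sj_t(L_0)$ and $M(t):=\sj_t(M_0)$. The following
condition gives these objects a meaning and is assumed throughout.
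\begin{itemize}
\item[(A)]
The coefficients have a common invariant domain $\cD\subset\cH\ox\cF$. For each
$\eps$ near zero, $\bU_\eps$ is a unitary adapted solution of (\ref{dU}) on
$\cE$, and $\bU_\eps(t)\cE\subset\cD$. The processes $K$,
$\Im(L^\rT\Omega M)$, $M^\rT\Omega M$ and the entries of $M$ are integrands.
\end{itemize}
For bounded coefficients, (\ref{dU}) has a unitary solution
\cite[Section 27]{P}, and (A) holds automatically with $\cD=\cH\ox\cF$.

We regard $\bH$, $\bL$ and $\bU(t)$ as acting pointwise on vector-valued
\emph{functions of $\eps$}, and identify each vector of $\cE$ with a constant
function. For an operator $\zeta$ on such functions, which need not act
pointwise, the flow and the Lindblad generator are given by the usual
expressions
\begin{equation}\label{G}
  \bj_t(\zeta):=\bU(t)^\dagger\zeta\bU(t),
  \qquad
  \bG(\zeta):=i[\bH,\zeta]
  +\tfrac12\big(\bL^\rT\Omega[\zeta,\bL]+[\bL^\rT,\zeta]\Omega\bL\big).
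\end{equation}
The next lemma is the standard Langevin equation \cite{HP,P}. We include its
proof to show that it applies to these operators without change.

\begin{lemma}\label{lem}
Suppose (A) holds. Let $\zeta$ be a linear operator on $\cD$-valued functions
of $\eps$, defined at least on $P\bU(t)\cE$ for all polynomials $P$ in $\bH$,
$\bL$. Suppose that, at a given $\eps$, it can be taken under the integral
signs in (\ref{dU}):
\begin{equation}\label{pass}
  \rd(\zeta\bU)=\zeta\bA\bU\rd t-i\zeta\bL^\rT\bU\rd W.
\end{equation}
Then, at this $\eps$ and in the sense of the matrix elements (\ref{first}),
\begin{equation}\label{Lan}
  \rd\bj_t(\zeta)
  =\bj_t(\bG(\zeta))\rd t-i\bj_t([\zeta,\bL^\rT])\rd W.
\end{equation}
\end{lemma}
\begin{proof}
Apply (\ref{Ito}) to $X_1=\bU$ and $X_2=\zeta\bU$. Since the coefficients are
symmetric on $\cD$, the time derivative of $\bra\bU\psi,\zeta\bU\varphi\ket$ is
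\[
  \big\bra\bU\psi,
  \big(\bA^\dagger\zeta+\zeta\bA+\bL^\rT\Omega\zeta\bL
  -iw^\rT[\zeta,\bL]\big)\bU\varphi\big\ket.
\]
The first three terms are $\bG(\zeta)$ with its commutators written out.
\end{proof}

\section{TRANSVERSE HAMILTONIAN AS A MOMENTUM}\label{sec:TH}

The derivation in \cite{V1} differentiates (\ref{dU}) term by term. For the
moment, we grant the same operation.
\begin{itemize}
\item[(B)]
For $\varphi\in\cE$, the vector $\bU(t)\varphi$ is differentiable in $\eps$,
with derivative in $\cD$. The differentiation commutes with products of the
coefficients applied to this vector, and can be taken under the integral signs
in (\ref{dU}).
\end{itemize}

\begin{theorem}[{Vladimirov \cite[Theorem 1]{V1}}]\label{th:Q}
Suppose (A) and (B) hold. Then, for every $t\geqslant0$, the derivative
$V(t):=\partial_\eps\bU_\eps(t)|_{\eps=0}$ satisfies $V(t)=-iU(t)Q(t)$ on
$\cE$, where
\begin{equation}\label{dQ}
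  \rd Q=\big(K-\Im(L^\rT\Omega M)\big)\rd t+M^\rT\rd W,
  \qquad
  Q(0)=0.
\end{equation}
Moreover, $Q(t)^\dagger=Q(t)$ on $\cE$, and $Q(t)$ is linear in the pair
$(K_0,M_0)$.
\end{theorem}
\begin{proof}
Let $p:=i\partial_\eps$, and let $Q(t)$ be $\bj_t(p)$, restricted to $\cE$ and
evaluated at $\eps=0$. Thus $Q=iU^\dagger V$ and $Q(0)=0$. Since $[p,\eps]=i$,
it follows from (\ref{HL}) and (\ref{G}) that
\[
  [p,\bH]=iK_0,
  \qquad
  [p,\bL]=iM_0,
  \qquad
  \bG(p)=K_0+\tfrac i2\big(\bL^\rT\Omega M_0-M_0^\rT\Omega\bL\big)
  =K_0-\Im(\bL^\rT\Omega M_0).
\]
By (B), Lemma~\ref{lem} applies to $\zeta=p$, and (\ref{Lan}) at $\eps=0$ is
(\ref{dQ}). The integrands in (\ref{dQ}) are symmetric and linear in
$(K_0,M_0)$. By (\ref{first}), so is $Q(t)$, because interchanging $\psi$ and
$\varphi$ conjugates $w$.
\end{proof}

The operator $-p$ is the momentum conjugate to the coordinate $\eps$. Hence
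$Q(t)$ is the momentum which this coordinate loses by time $t$, and (\ref{dQ})
is its law of motion. Up to sign, $K$ is the force exerted on it by the system,
and the other two terms are the force due to the fields.

The relation $Q^\dagger=Q$ on a dense domain is what \cite{V1} obtains from
$V^\dagger U+U^\dagger V=0$ and calls self-adjointness. For arbitrary
perturbations, it cannot be strengthened to self-adjointness in the sense of
the spectral theorem.

\begin{example}
Let $\cH=L^2(\mR)$ and $L_0=M_0=0$, so that the field factor is inert and can
be omitted. For a smooth real function $b$, consider
$P_b:=-\frac i2(b\circ\partial_x+\partial_x\circ b)$ on $C_c^\infty(\mR)$. If
the flow of $\dot x=b(x)$ is complete, it induces a unitary group which
preserves $C_c^\infty(\mR)$ and is generated there by $P_b$. In that case,
$P_b$ is essentially self-adjoint \cite[Theorem VIII.10]{RS}.

Take $b(x):=\re^x\theta(x)$, where $\theta\geqslant0$ is a nonzero smooth
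$1$-periodic function vanishing on $[0,\frac12]$. On every interval
$[k,k+\frac12]$ with integer $k$, the vector fields $b$ and $1+\eps b$ equal
$0$ and $1$, respectively, so their flows are complete. Therefore, (A) holds on
$C_c^\infty(\mR)$ when $H_0$ and $K_0$ are the closures of $P_1$ and $P_b$. So
does (B), since the flow of $1+\eps b$ is smooth in $\eps$. As $U(t)$ is the
translation by $t$, (\ref{dQ}) gives
\[
  Q(1)=P_r,
  \qquad
  r(x):=\int_0^1b(x+s)\rd s.
\]
The function $r$ lies between two positive multiples of $\re^x$. The change of
variable $y=\int_x^\infty\rd z/r(z)$, together with the unitary map
$u\mapsto\sqrt r\,u$, turns $P_r$ into $i\partial_y$ on $C_c^\infty(0,\infty)$.
Exactly one deficiency subspace of this operator is trivial, and this remains
true when the field factor is restored. Hence $Q(1)$ has no self-adjoint
extension.\hfill$\blacktriangle$
\end{example}

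\section{REMOVAL OF THE DIFFERENTIABILITY ASSUMPTION}\label{sec:diff}

Condition (B) served only to make Lemma~\ref{lem} applicable to $p$. A
difference quotient satisfies the hypotheses of the lemma automatically, which
leads to the following strengthening.

\begin{theorem}\label{th:diff}
Under (A) alone, $\bU_\eps(t)\psi$ is differentiable in norm at $\eps=0$ for
all $\psi\in\cE$ and $t\geqslant0$, and all the conclusions of
Theorem~\ref{th:Q} hold.
\end{theorem}
\begin{proof}
Define $Q$ by (\ref{dQ}). As before, it is symmetric and linear in $(K_0,M_0)$.
For small $h\ne0$, put
\[
  R_h:=U^\dagger\bU_h,
  \qquad
  Q_h:=\tfrac ih(R_h-\cI).
\]
Since $\frac1h(\bU_h-U)=-iUQ_h$, it suffices to show that
$Q_h(t)\psi\to Q(t)\psi$ as $h\to0$ for every test vector $\psi$.

Let $T_h$ be the shift $\eps\mapsto\eps+h$ of the argument, and let
$p_h:=\frac ih(T_h-\cI)$. At $\eps=0$, this operator satisfies (\ref{pass}) by
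linearity of the integrals, and $\bj_t(p_h)=Q_h(t)$ on $\cE$. From
$[p_h,\eps]=iT_h$ and $T_h\bL=(\bL+hM_0)T_h$, we obtain
\[
  [p_h,\bL]=iM_0T_h,
  \qquad
  \bG(p_h)=\big(K_0-\Im(\bL^\rT\Omega M_0)
  -\tfrac{ih}2M_0^\rT\Omega M_0\big)T_h.
\]
Hence, for test vectors $\psi$ and $\varphi$, Lemma~\ref{lem} yields
\begin{equation}\label{Qh}
  \bra\psi,Q_h(t)\varphi\ket
  =\int_0^t\big\bra\alpha+\tfrac{ih}2\beta,R_h\varphi\big\ket\rd s,
\end{equation}
where
\[
  \alpha:=\big(K-\Im(L^\rT\Omega M)+\overline{w}^\rT M\big)\psi,
  \qquad
  \beta:=M^\rT\Omega M\psi.
\]
The functions $\alpha$ and $\beta$ are locally integrable and independent of
$h$, while $R_h$ is unitary. Therefore, (\ref{Qh}) stays bounded as $h\to0$, so
that $R_h(t)=\cI-ihQ_h(t)$ tends weakly to $\cI$ for every $t$. Dominated
convergence in (\ref{Qh}) and comparison with (\ref{first}) now give
\begin{equation}\label{weak}
  \bra\psi,Q_h(t)\varphi\ket
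  \to\int_0^t\bra\alpha,\varphi\ket\rd s
  =\bra\psi,Q(t)\varphi\ket.
\end{equation}

It remains to control the norms. Take $\varphi=\psi$, in which case $w$ and
$\bra\alpha,\psi\ket$ are real. The equality $\|R_h\psi\|=\|\psi\|$ is
equivalent to $\|Q_h\psi\|^2=-\frac2h\Im\bra\psi,Q_h\psi\ket$. Thus the
imaginary part of (\ref{Qh}) reads
\begin{equation}\label{norm}
  \|Q_h(t)\psi\|^2
  =\int_0^t\Re\big(2\bra\alpha,Q_h\psi\ket+\bra\beta,R_h\psi\ket\big)\rd s.
\end{equation}
Consequently, the finite quantity
$c_h:=\sup_{s\leqslant t}\|Q_h(s)\psi\|$ satisfies
\[
  c_h^2\leqslant
  2c_h\int_0^t\|\alpha\|\rd s+\|\psi\|\int_0^t\|\beta\|\rd s
\]
and is bounded uniformly in $h$. Together with (\ref{weak}), this shows that
$Q_h(s)\psi\to Q(s)\psi$ weakly for all $s\leqslant t$. By dominated
convergence, (\ref{norm}) then tends to
$\int_0^t\Re(2\bra\alpha,Q\psi\ket+\bra\beta,\psi\ket)\rd s$, which equals
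$\|Q(t)\psi\|^2$ by (\ref{Ito}). Weak convergence and convergence of the norms
imply $Q_h(t)\psi\to Q(t)\psi$.
\end{proof}

\section{RESPONSE OF SYSTEM OPERATORS}\label{sec:sys}

The companion result \cite[Theorem 2]{V1} also follows from (\ref{Lan}), with
no further use of the Ito rule. Let $\sigma_0$ be a self-adjoint operator on
$\cH$, possibly depending on $\eps$, and let a prime denote $\partial_\eps$ at
$\eps=0$. Write $\sigma:=\sj_t(\sigma_0)$ and
$\cG(\sigma):=\sj_t(\bG(\sigma_0))$, both at $\eps=0$. Commutators with $Q$ are
understood as the forms
$\bra\psi,[Q,\xi]\varphi\ket:=
\bra Q\psi,\xi\varphi\ket-\bra\xi^\dagger\psi,Q\varphi\ket$ on $\cE$. We need a
regularity condition on $\sigma_0$.
\begin{itemize}
\item[(C)]
The operator $\sigma_0|_{\eps=0}$ preserves $\cD$ and satisfies the hypotheses
of Lemma~\ref{lem} for all small $\eps$. The matrix elements of
$\bj_t(\sigma_0)$, and those in the resulting equation (\ref{Lan}), can be
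differentiated at $\eps=0$ by the Leibniz rule and under the time integral.
\end{itemize}
By Theorem~\ref{th:diff} and the uniform bound on $c_h$, this condition holds
whenever the coefficients are bounded and $\sigma_0$ is bounded and norm
differentiable.

\begin{theorem}[{Vladimirov \cite[Theorem 2]{V1}}]\label{th:sys}
Suppose (A) and (C) hold. Then, in the sense of matrix elements on $\cE$,
\begin{equation}\label{phi}
  \bj_t(\sigma_0)'=\sj_t(\sigma_0')+\phi(t),
  \qquad
  \phi:=i[Q,\sigma],
\end{equation}
where $\phi(0)=0$ and
\begin{align}
\label{dphi}
  \rd\phi&=\big(i[Q,\cG(\sigma)]+\chi(\sigma)\big)\rd t
  +\big([Q,[\sigma,L^\rT]]-i[\sigma,M^\rT]\big)\rd W,\\
\nonumber
  \chi(\sigma)&:=i[K-\Im(L^\rT\Omega M),\sigma]
  -2\Re([\sigma,L^\rT]\Omega M).
\end{align}
\end{theorem}
\begin{proof}
The Leibniz rule and $V=-iUQ$ give (\ref{phi}). Since $\phi$ does not involve
$\sigma_0'$, we may now take $\sigma_0$ to be independent of $\eps$.
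Differentiate (\ref{Lan}) with $\zeta=\sigma_0$, applying the rule (\ref{phi})
to each term. This gives (\ref{dphi}) with $\sj_t(\bG(\sigma_0)')$ in place of
$\chi(\sigma)$. With $Z:=L^\rT\Omega M$, it follows from (\ref{G}) that
\[
  \sj_t(\bG(\sigma_0)')
  =i[K,\sigma]+2\Re(L^\rT\Omega\sigma M)-\sigma\Re Z-(\Re Z)\sigma.
\]
This equals $\chi(\sigma)$, because
$L^\rT\Omega\sigma M=\sigma Z-[\sigma,L^\rT]\Omega M$ and
$2\Re(\sigma Z)=\sigma\Re Z+(\Re Z)\sigma-i[\Im Z,\sigma]$.
\end{proof}

\section{CONCLUSION}\label{sec:conc}

The QSDE of the transverse Hamiltonian is the Langevin equation for the
operator $i\partial_\eps$, and its derivation reduces to the commutation
relation $[i\partial_\eps,\eps]=i$. The same substitution with a difference
quotient shows that the unitary evolution is differentiable on the exponential
domain under the domain and integrability condition (A) alone. For bounded
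coefficients, that condition is always satisfied.

\end{document}
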